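# A short proof of the selection condition on dynamic networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Su, McAvoy and Plotkin determined when weak selection favors cooperation in a finite population whose network changes at random. Their condition follows from a formula for the first-order effect of selection on fixation probability. We give a short, self-contained proof of both results under the original hypotheses: two types without mutation, an irreducible network chain that ignores traits, a replacement rule that is smooth in selection intensity and ignores traits at neutrality, and a fixation axiom. The linear system in the formula is the transpose of the equation for the derivative of the fixation probability, so the formula follows by pairing the two. One dimension count supplies both the reproductive values and the solutions of this system. The proof uses no auxiliary mutation process and no sum over time.

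## 1 Introduction

Whether cooperation spreads depends on who interacts with whom [1]. On a fixed network under weak selection, the answer can be computed from the ancestry of the neutral process. This was established for regular graphs [2], then for weighted graphs [3], and then for general replacement rules [4, 5].

Su, McAvoy and Plotkin [6] extended the theory to populations that move among finitely many networks according to a Markov chain. They expressed the first-order change in fixation probability through two neutral linear systems, and deduced a condition for cooperation to be favored under death–birth updating. Their derivation adds an artificial mutation and invokes a small-mutation limit theorem [7]. It then differentiates the stationary distribution with respect to the mutation rate, conditions on the network, and exchanges this derivative with a derivative in selection intensity.

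Shorter routes are known for static populations. One can sum the expected changes in a weighted trait frequency over time, an idea of Rousset [8] and Lessard and Ladret [9]; see also Chen [2] and the alternative argument for Theorem 1 of McAvoy and Allen [5]. One can also differentiate the backward equation and invert it by a neutral Green function, as Chowdhury [10] does for birth–death updating. Both routes first produce a sum or integral over neutral histories. That quantity must then be expressed through ancestral lineages and identified with the solution of a linear system, with reproductive values obtained separately.

Here we work directly with the linear system and never construct its solution from the process. Written in the basis of monomials, the system is the transpose of the differentiated backward equation. Any solution therefore gives the desired derivative, and rank–nullity shows that solutions exist. The only limit in the proof expresses the fact that one type eventually takes over.

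## 2 Results

### 2.1 Model overview

There are $N\geqslant2$ sites and $L$ networks. A state is a pair $(\mathbf x,\beta)$, where $\beta$ is the current network and $x_i\in\{0,1\}$ is the type at site $i$. We write $\mathbf 0$ and $\mathbf 1$ for the two monomorphic configurations, and $\mathbf x_I=\prod_{i\in I}x_i$.

In each step, a parent map $\alpha:\{1,\dots,N\}\to\{1,\dots,N\}$ is drawn with probability $r_\alpha(\mathbf x,\beta)$. The configuration becomes $\mathbf x_\alpha$, where $(\mathbf x_\alpha)_i=x_{\alpha(i)}$; a site that is not replaced has $\alpha(i)=i$. Independently, the network then moves to $\gamma$ with probability $q_{\beta\gamma}$. Let $e_{ji}(\mathbf x,\beta)$ be the probability that an offspring of $j$ replaces $i$.

The replacement rule depends on a selection intensity $\delta\geqslant0$. A circle denotes the value at $\delta=0$, and a prime the derivative there. We assume the following throughout.

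1. The matrix $Q=(q_{\beta\gamma})$ is irreducible and does not depend on $\mathbf x$ or $\delta$. Its stationary distribution is $\upsilon$.
2. Each $r_\alpha$ is smooth in $\delta$ near $0$, and $r^\circ_\alpha(\beta)$ does not depend on $\mathbf x$.
3. **Fixation Axiom.** From every initial network, the neutral process has positive probability of drawing some finite sequence of maps for which $\alpha_1\circ\cdots\circ\alpha_m$ is constant.

These are the hypotheses of [6, Section SI.1], without the further requirement that the common ancestor be replaced at some point. The chain $Q$ may be periodic, and individual networks may be disconnected.

Let $\rho_\delta(\mathbf x,\beta)$ be the probability of eventually reaching $\mathbf 1$. The *reproductive value* $\pi_i^{[\beta]}$ is the value of $\rho^\circ$ in network $\beta$ when $i$ is the only site of type $1$. Writing $\bar\pi_i^{[\beta]}=\sum_\gamma q_{\beta\gamma}\pi_i^{[\gamma]}$, we will see that it is determined by

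$$
\pi_i^{[\beta]}=\sum_j e^\circ_{ij}(\beta)\,\bar\pi_j^{[\beta]}+\Big(1-\sum_j e^\circ_{ji}(\beta)\Big)\bar\pi_i^{[\beta]},
\qquad \sum_i\pi_i^{[\beta]}=1. \tag{1}
$$

### 2.2 Selection condition for cooperation

For death–birth updating, network $\beta$ has symmetric weights $w^{[\beta]}_{ij}\geqslant0$ and no isolated nodes. Put $p^{[\beta]}_{ij}=w^{[\beta]}_{ij}/\sum_k w^{[\beta]}_{ik}$. Type $1$ cooperates and type $0$ defects, and the payoff to $i$ is

$$
u_i(\mathbf x,\beta)=\sum_\ell\big(-C^{[\beta]}_{i\ell}x_i+B^{[\beta]}_{\ell i}x_\ell\big).
$$

The donation game is the case $B^{[\beta]}_{ij}=bw^{[\beta]}_{ij}$ and $C^{[\beta]}_{ij}=cw^{[\beta]}_{ij}$. Fecundity is $F_i=1+\delta u_i$ or $F_i=e^{\delta u_i}$. One uniformly chosen site is replaced in each step, with

$$
e_{ji}(\mathbf x,\beta)=\frac1N\,\frac{p^{[\beta]}_{ij}F_j}{\sum_k p^{[\beta]}_{ik}F_k}. \tag{2}
$$

Let $\rho_C$ and $\rho_D$ be the fixation probabilities of a single cooperator and a single defector. In each case the mutant's site is uniform and the initial network is drawn independently from $\upsilon$.

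Set $\widetilde q_{\beta\gamma}=\upsilon(\gamma)q_{\gamma\beta}/\upsilon(\beta)$. Consider the system for $\tau^{[\beta]}_{ij}=\tau^{[\beta]}_{ji}$ given by $\tau^{[\beta]}_{ii}=0$ and, for $i\ne j$,

$$
\tau^{[\beta]}_{ij}=\frac1N+\sum_\gamma\widetilde q_{\beta\gamma}\left(\frac1N\sum_k p^{[\gamma]}_{ik}\tau^{[\gamma]}_{kj}+\frac1N\sum_k p^{[\gamma]}_{jk}\tau^{[\gamma]}_{ik}+\Big(1-\frac2N\Big)\tau^{[\gamma]}_{ij}\right). \tag{3}
$$

**Theorem 1** (Su, McAvoy and Plotkin). *Under death–birth updating and Assumptions 1–3, Equation 3 has a unique solution. For arbitrary numbers $T^{[\beta]}$, define*

$$
H^{[\beta]}_{jk}=\sum_\ell\Big(-\big(T^{[\beta]}-\tau^{[\beta]}_{jk}\big)C^{[\beta]}_{k\ell}+\big(T^{[\beta]}-\tau^{[\beta]}_{j\ell}\big)B^{[\beta]}_{\ell k}\Big),
$$

$$
\Phi=\frac1N\sum_\beta\upsilon(\beta)\sum_{i,j,k}\bar\pi^{[\beta]}_i\,p^{[\beta]}_{ij}p^{[\beta]}_{ik}\big(H^{[\beta]}_{jj}-H^{[\beta]}_{jk}\big). \tag{4}
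$$

*Then $\Phi$ does not depend on the $T^{[\beta]}$, and*

$$
\rho_C=\frac1N+\delta\Phi+O(\delta^2),\qquad \rho_D=\frac1N-\delta\Phi+O(\delta^2).
$$

*For all sufficiently small $\delta>0$, therefore, $\rho_C>\rho_D$ if $\Phi>0$, and $\rho_C<\rho_D$ if $\Phi<0$.*

In the donation game, $\Phi>0$ is the main selection condition of [6] (Equation 3 there), in which $T^{[\beta]}$ is the mean time to the population's common ancestor. As in [6], this is a first-order criterion and does not decide the case $\Phi=0$. The quantities $\tau$ are mean coalescence times measured in generations (Section SI.1).

### 2.3 Fixation probabilities for general replacement rules

For a general rule, expand the effect of selection in monomials:

$$
e'_{ji}(\mathbf x,\beta)=\sum_I c^{ji}_I(\beta)\,\mathbf x_I .
$$

Let the initial state $(\mathbf z,\lambda)$ have any distribution $\mu$ that does not depend on $\delta$. For $1\leqslant n\leqslant N$, the *system of order $n$* has unknowns $\eta_I^{[\beta]}$, with $1\leqslant|I|\leqslant n$, and equations

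$$
\eta^{[\beta]}_I=\mathbb E_\mu\Big[\mathbb 1_{\{\lambda=\beta\}}\Big(\sum_i\pi^{[\beta]}_iz_i-\mathbf z_I\Big)\Big]+\sum_{\gamma,\alpha}r^\circ_\alpha(\gamma)\,q_{\gamma\beta}\,\eta^{[\gamma]}_{\alpha(I)}. \tag{5}
$$

It is closed because $1\leqslant|\alpha(I)|\leqslant|I|$.

**Theorem 2** (Su, McAvoy and Plotkin). *Under Assumptions 1–3:*

*(a) $\rho^\circ(\mathbf x,\beta)=\sum_i\pi_i^{[\beta]}x_i$, and $\pi$ is the unique solution of Equation 1.*

*(b) The system of each order is solvable, and its solutions form a line $\eta_I^{[\beta]}+K\upsilon(\beta)$, $K\in\mathbb R$. For any one fixed network $\beta_*$, exactly one solution satisfies $\sum_i\pi_i^{[\beta_*]}\eta_i^{[\beta_*]}=0$.*

*(c) The function $\rho_\delta$ is smooth in $\delta$ near $0$. If $n=N$, or if $c_I^{ji}(\beta)=0$ whenever $|I|\geqslant n$, then every solution of order $n$ gives*

$$
\mathbb E_\mu[\rho']=\sum_\beta\sum_{i,j}\sum_I c^{ji}_I(\beta)\,\bar\pi^{[\beta]}_i\Big(\eta^{[\beta]}_{I\cup\{i\}}-\eta^{[\beta]}_{I\cup\{j\}}\Big), \tag{6}
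$$

*where terms with zero coefficient are omitted.*

This is the general result of [6, Section SI.5]. It covers fixed or random initial states and periodic network sequences. It also covers the model of changing population size in [6], where only non-isolated nodes are updated.

## 3 Discussion

The proof rests on two facts. Neutral copying never raises the degree of a polynomial in $\mathbf x$. Also, among functions that vanish at $\mathbf 0$, the neutral transition operator fixes only the multiples of $\rho^\circ$. A dimension count then shows that $\rho^\circ$ is linear, that Equation 5 is solvable, and that its solution has one free parameter. The selection formula follows from the single identity in Equation 12 below.

The ingredients are classical. The action of copying on monomials is the duality between voter models and coalescing lineages [11], used for general replacement rules in [5]. Lemma 1 is the usual description of harmonic functions of an absorbing chain; compare [2, Remark 2.3]. Differentiating a Markov chain's linear equations and pairing with an adjoint solution is standard in sensitivity analysis; see [12] for perturbations of finite chains, and [10] for the differentiated backward equation on a static network. The theorems and Equations 1, 3 and 5 are due to [6]. Our contribution is to read Equation 5 as the adjoint equation and to settle all of these systems by one rank argument.

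This reading also avoids a small difficulty in the original derivation. The normalization in Theorem 2(b) can be imposed at any one network, but not always at all networks simultaneously, contrary to a remark in the proof of Corollary 2 in the arXiv version of [6]. Section SI.2 gives an example. The final formulas of [6] are unaffected.

## 4 Methods

### 4.1 Neutral drift and reproductive value

Define the transition operator by

$$
(P_\delta f)(\mathbf x,\beta)=\sum_{\alpha,\gamma}r_\alpha(\mathbf x,\beta)\,q_{\beta\gamma}\,f(\mathbf x_\alpha,\gamma),
$$

and write $P=P_0$. Let $m_I^{[\beta]}(\mathbf x,\gamma)=\mathbb 1_{\{\gamma=\beta\}}\mathbf x_I$, and let $U_n$ be the span of these monomials over all $\beta$ and all $I$ with $1\leqslant|I|\leqslant n$. The monomials are linearly independent, and $U_N$ is the space of all functions that vanish when $\mathbf x=\mathbf 0$. Since $(\mathbf x_\alpha)_I=\mathbf x_{\alpha(I)}$,

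$$
Pm_I^{[\beta]}=\sum_{\gamma,\alpha}r^\circ_\alpha(\gamma)\,q_{\gamma\beta}\,m^{[\gamma]}_{\alpha(I)}. \tag{7}
$$

Thus $P$ maps each $U_n$ into itself.

**Lemma 1.** *For small $\delta\geqslant0$, the functions $f\in U_N$ with $P_\delta f=f$ are the multiples of $\rho_\delta$. Moreover, $\rho_\delta$ is smooth in $\delta$.*

*Proof.* By continuity, the sequences in the Fixation Axiom keep positive probability for small $\delta$, from every configuration. Each one ends at $\mathbf 0$ or $\mathbf 1$, so the finite chain reaches one of these configurations almost surely and stays there.

Conditioning on the first step gives $P_\delta\rho_\delta=\rho_\delta$. Conversely, suppose $f\in U_N$ and $P_\delta f=f$. Then $f(\mathbf 1,\cdot)$ is fixed by the irreducible matrix $Q$, so it is a constant $K$. Hence $f=P_\delta^tf\to K\rho_\delta$ as $t\to\infty$.

In particular, a fixed function that vanishes at both $\mathbf 0$ and $\mathbf 1$ is zero. The equations $P_\delta\rho_\delta=\rho_\delta$ at the remaining states therefore form a nonsingular linear system for the remaining values of $\rho_\delta$. Cramer's rule gives smoothness. ∎

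Define a linear functional by $\psi(f)=\sum_\beta\upsilon(\beta)f(\mathbf 1,\beta)$, so that $\psi(m_I^{[\beta]})=\upsilon(\beta)$.

**Lemma 2.** *On each $U_n$, the map $f\mapsto f-Pf$ has kernel $\mathbb R\rho^\circ$ and range $U_n\cap\ker\psi$.*

*Proof.* Because $\upsilon Q=\upsilon$, we have $\psi(f-Pf)=0$. Since $\psi$ is not zero on $U_n$, the map is not onto, so its kernel is nonzero. By Lemma 1 the kernel is $\mathbb R\rho^\circ$. The range then has codimension one, so it is all of $U_n\cap\ker\psi$. ∎

*Proof of Theorem 2(a).* Lemma 2 with $n=1$ shows that $\rho^\circ\in U_1$. Evaluating at single mutants identifies its coefficients as $\pi_i^{[\beta]}$.

For any $f=\sum_{i,\beta}a_i^{[\beta]}m^{[\beta]}_{\{i\}}$, with $\bar a_i^{[\beta]}=\sum_\gamma q_{\beta\gamma}a_i^{[\gamma]}$, we have

$$
(P_\delta f)(\mathbf x,\beta)=\sum_i\bar a_i^{[\beta]}\Big(x_i+\sum_je_{ji}(\mathbf x,\beta)(x_j-x_i)\Big). \tag{8}
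$$

Comparing coefficients of $x_i$ at $\delta=0$ shows that $a$ solves Equation 1 exactly when $Pf=f$ and $f(\mathbf 1,\cdot)=1$. By Lemma 1, this happens exactly when $f=\rho^\circ$. ∎

### 4.2 Analysis of weak selection

Identify an array $(\eta_I^{[\beta]})$ with the linear functional on $U_n$ given by $\eta(m_I^{[\beta]})=\eta_I^{[\beta]}$. Set

$$
s(f)=\mathbb E_\mu\big[\rho^\circ(\mathbf z,\lambda)f(\mathbf 1,\lambda)-f(\mathbf z,\lambda)\big].
$$

The first term on the right of Equation 5 is $s(m_I^{[\beta]})$. By Equation 7, the second is $\eta(Pm_I^{[\beta]})$. The system of order $n$ therefore says precisely that

$$
\eta(f-Pf)=s(f)\qquad\text{for all }f\in U_n. \tag{9}
$$

*Proof of Theorem 2(b).* Since $\rho^\circ(\mathbf 1,\cdot)=1$, we have $s(\rho^\circ)=0$. By Lemma 2, Equation 9 then defines $\eta$ consistently on the hyperplane $U_n\cap\ker\psi$ and imposes no other constraint. The extensions to $U_n$ form a line $\eta+K\psi$. Along this line, $\sum_i\pi_i^{[\beta_*]}\eta_i^{[\beta_*]}$ changes by $K\upsilon(\beta_*)$, so it vanishes exactly once. ∎

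*Proof of Theorem 2(c).* Smoothness is part of Lemma 1. Differentiating $\rho_\delta=P_\delta\rho_\delta$ at $\delta=0$ gives

$$
\rho'-P\rho'=\Delta,\qquad\text{where }\Delta:=P'\rho^\circ. \tag{10}
$$

By Equation 8,

$$
\Delta(\mathbf x,\beta)=\sum_{i,j}\bar\pi_i^{[\beta]}e'_{ji}(\mathbf x,\beta)(x_j-x_i)
=\sum_{i,j}\sum_I c_I^{ji}(\beta)\,\bar\pi_i^{[\beta]}\big(\mathbf x_{I\cup\{j\}}-\mathbf x_{I\cup\{i\}}\big). \tag{11}
$$

The values of $\rho_\delta$ at $\mathbf 0$ and $\mathbf 1$ do not depend on $\delta$, so $\rho'$ vanishes at both. For a solution $\eta$ of order $N$, we may therefore take $f=\rho'$ in Equation 9:

$$
\boxed{\;\mathbb E_\mu[\rho']=-s(\rho')=-\eta(\rho'-P\rho')=-\eta(\Delta).\;} \tag{12}
$$

Substituting Equation 11 gives Equation 6.

Finally, restriction maps the line of solutions of order $N$ onto the line of solutions of order $n$, because both have direction $\psi$. If $c^{ji}_I$ vanishes for $|I|\geqslant n$, then $\Delta\in U_n$, and only this restriction enters $\eta(\Delta)$. ∎

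### 4.3 Death–birth updating

*Proof of Theorem 1.* We omit the superscript $[\beta]$ where the network is fixed. Equation 2 gives

$$
e^\circ_{ji}=\frac{p_{ij}}N,\qquad e'_{ji}=\frac1N\sum_kp_{ij}p_{ik}(u_j-u_k).
$$

The derivative is linear in $\mathbf x$, so the system of order $2$ suffices. Also $\sum_je'_{ji}=0$, so Equation 11 becomes

$$
\Delta(\mathbf x,\beta)=\frac1N\sum_{i,j,k}\bar\pi_i\,p_{ij}p_{ik}\,(x_ju_j-x_ju_k). \tag{13}
$$

Let $\mu_C$ and $\mu_D$ be the initial distributions for a single cooperator and a single defector. For $j\neq k$ and each initial network, the relevant means are:

| | $\sum_i\pi_iz_i$ | $z_j$ | $z_jz_k$ |
|---|---|---|---|
| $\mu_C$ | $1/N$ | $1/N$ | $0$ |
| $\mu_D$ | $1-1/N$ | $1-1/N$ | $1-2/N$ |

In both cases, the first term on the right of Equation 5 is $0$ for singletons and $\upsilon(\beta)/N$ for pairs. The two distributions thus have the same system of order $2$.

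Zero solves the singleton equations, so by Theorem 2(b) every solution has singleton entries $K\upsilon(\beta)$. Exactly one solution of order $2$ has $K=0$. With the singleton entries set to zero, the substitution

$$
\eta^{[\beta]}_{\{j,k\}}=\upsilon(\beta)\,\tau^{[\beta]}_{jk}
$$

turns the pair equations into Equation 3. Hence Equation 3 has a unique solution.

Now $x_ju_k=\sum_\ell(-C_{k\ell}x_jx_k+B_{\ell k}x_jx_\ell)$. Applying $-\eta$ to this function, supported on network $\beta$, gives $\upsilon(\beta)H_{jk}^{[\beta]}$ with $T^{[\beta]}=0$. A different $T^{[\beta]}$ adds to $H_{jk}^{[\beta]}$ a quantity $g_k$ that does not depend on $j$. This leaves $\Phi$ unchanged, since $\sum_{j,k}p_{ij}p_{ik}(g_j-g_k)=0$.

Equations 12 and 13 now give $\mathbb E_{\mu_C}[\rho']=\mathbb E_{\mu_D}[\rho']=\Phi$. The first column of the table gives the neutral values. The expansions follow from $\rho_C=\mathbb E_{\mu_C}[\rho_\delta]$ and $\rho_D=1-\mathbb E_{\mu_D}[\rho_\delta]$. ∎

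## Supplementary Information

Neither section below is needed for the proofs above.

### SI.1 Coalescence times

Trace two lineages backward under neutral death–birth updating. From network $\beta$, draw the preceding network $\gamma$ with probability $\widetilde q_{\beta\gamma}$. Then draw a replacement in $\gamma$ and move each lineage to its parent.

Let $M$ be the transition matrix of this chain on unordered pairs and networks, killed when the lineages meet. Equation 3 reads $\tau-M\tau=1/N$. If meeting were impossible from some state, $M$ would have a closed class and hence an eigenvalue $1$, contradicting uniqueness. The meeting time therefore has a finite mean, and conditioning on the first step shows that this mean is $N\tau^{[\beta]}_{ij}$ steps.

### SI.2 The choice of normalization

Take two sites and three networks, with every $q_{\beta\gamma}=1/3$. In network $1$, site $2$ copies site $1$. In network $2$, site $1$ copies site $2$. In network $3$, nothing changes. The hypotheses of [6] hold, and

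$$
\pi^{[1]}=(1,0),\qquad\pi^{[2]}=(0,1),\qquad\pi^{[3]}=(\tfrac12,\tfrac12).
$$

Start from $\mathbf z=(1,0)$ in network $3$. The singleton equations are

$$
\eta_i^{[\beta]}=\mathbb 1_{\{\beta=3\}}\big(\tfrac12-z_i\big)+\tfrac13\big(\eta_1^{[1]}+\eta_2^{[2]}+\eta_i^{[3]}\big).
$$

They give $\eta_2^{[3]}-\eta_1^{[3]}=3/2$, and then $\eta_2^{[2]}-\eta_1^{[1]}=1/2$. Normalizing at network $1$ requires $\eta_1^{[1]}=0$, while normalizing at network $2$ requires $\eta_2^{[2]}=0$. No solution does both. By Theorem 2(c), either choice gives the same value in Equation 6.
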